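# From Pareto Frontiers to One Objective: Approximating Concurrent Stochastic Games with a Fixed Number of Prefix-Independent Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller for a stochastic game often has to meet several requirements, and the possible trade-offs form a Pareto frontier. For Markov decision processes with a fixed number of standard objectives, this frontier can be approximated in polynomial time. For games, the published algorithms either restrict the game or handle only turn-based reachability, without a bound on the running time.

We consider any fixed number of prefix-independent Borel objectives with values in $[0,1]$. We reduce additive $\varepsilon$-approximation of the frontier of a finite concurrent game to one single-objective game, of size polynomial in the input and $1/\varepsilon$. With recent single-objective algorithms, this gives fully polynomial-time approximation schemes in two settings: concurrent games with reachability, safety or parity objectives (with a fixed number of priorities), and turn-based games with mean-payoff objectives.

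The reduction rests on a structural theorem. The payoff vector that the controller promises needs to change only polynomially often in expectation, whatever the transition probabilities are.

**Index Terms:** stochastic games, multiple objectives, approximation

## I. Introduction

**Stochastic games (SG)** model a controller that faces both chance and an adversary. With several objectives, one asks which vectors of expected payoffs a single strategy can guarantee. For Markov decision processes (MDP), this set is a polytope for the standard objectives. In fixed dimension it can be approximated in polynomial time [2]–[4].

**Guaranteed approximation** is much harder in games. Chen et al. [5] approximate the set in turn-based games that stop almost surely. Ashok et al. [6] remove the stopping assumption for reachability. They leave the rate of convergence open, and list approximation for several mean payoffs as another open problem.

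Křetínský, Meggendorfer and Weininger [1] give objective-independent stopping criteria for one objective in turn-based games. They conjecture extensions to $\omega$-regular objectives and to multiple objectives. One of their algorithms obtains its bounds by reducing to a simpler model. This suggests a question: can several objectives be reduced to one, efficiently and without regard to what the objectives are?

**Our contribution** is a positive answer for every fixed number $d$ of prefix-independent Borel objectives with values in $[0,1]$. It holds even for concurrent games, in which the players move simultaneously. Let $n$ be the number of states and $\varepsilon$ the additive precision.

- Every achievable vector can be achieved up to $\varepsilon$ while changing the *promised* payoff vector at most $(n/\varepsilon)^{C}$ times in expectation (Theorem 1). The exponent depends only on $d$.
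- Approximating the frontier reduces in polynomial time to approximating the values of one single-objective game (Theorem 2).
- Combined with the algorithm of Asadi et al. [7], this takes time polynomial in the input and $1/\varepsilon$ in two settings (Theorem 3). One is concurrent games with parity objectives that have a fixed number of priorities, which includes reachability and safety. The other is turn-based games with mean payoffs.

### A. Further Related Work

Exact achievability is decidable for stopping turn-based games with two total-reward objectives [8]. Expected mean payoffs have been treated in subclasses of turn-based games [9]. The probability of meeting several mean-payoff thresholds on the same play is studied in [10]; that is a different problem.

Several of our tools have known origins. Payoff vectors serve as memory in [5], auxiliary games with announced values go back to Martin [11], and martingale arguments like Lemma 1 appear in [12]. Doubling of variables and Jensen's contact-set argument come from the theory of viscosity solutions [13]. Caffarelli and Souganidis [14] derive convergence rates from points where a function is nearly quadratic. We find such points by a discrete form of Eldan's stochastic localization [15]. Separately convex functions entered the analysis of martingales in games with Aumann and Hart [16]. The minimax step in Theorem 2 resembles forecast hedging [17], and Appendix C uses approachability [18] in the form of online gradient ascent [19].

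## II. Preliminaries

Vectors are compared coordinatewise, and a scalar added to a vector is added to each coordinate. We write $|\cdot|$ for the Euclidean norm and $x^+=\max(x,0)$. Unless stated otherwise, constants and $O(\cdot)$ depend only on $d$.

### A. Stochastic Systems

A *(concurrent) stochastic game* $G$ has states $S=\{1,\dots,n\}$ and finitely many actions. In state $s$, Maximizer picks an action $a$ and Minimizer simultaneously picks an action $b$. Both actions are revealed, and the next state is drawn from $\delta(s,a,b)$. The game is *turn-based* if in every state at most one player has a choice.

Strategies may randomize and depend on the history. By Kuhn's theorem, private random memory gives no extra power, so we use it freely. For algorithms, all numbers are rational and written in binary.

### B. Objectives

An *objective* is a Borel map $\Phi=(\Phi_1,\dots,\Phi_d)$ from plays to $[0,1]^d$. We always assume that it is *prefix-independent*: deleting the first round of a play does not change $\Phi$.

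A *parity* objective assigns priorities to states. It pays 1 if the least priority seen infinitely often is even, and 0 otherwise. A *mean-payoff* objective pays the lower limit of the average of state rewards $r_i(s)\in[0,1]$. Reachability and safety are special cases of both, once the state records which targets have been visited. This multiplies $n$ by at most $2^d$.

### C. Approximate Solutions and Bounds

A vector $z\in[0,1]^d$ is *achievable* from $s$ if Maximizer has a strategy $\sigma$ with $\mathbb E_s^{\sigma,\tau}[\Phi]\ge z$ for all strategies $\tau$ of Minimizer. An *$\varepsilon$-approximation of the frontier* is a finite set $L$ of achievable vectors such that every achievable $x$ satisfies $x\le z+\varepsilon$ for some $z\in L$.

Fix $\sigma$. Its *guarantee* $x_t\in[0,1]^d$ after a history of length $t$ is defined coordinatewise: $x_{t,i}$ is the infimum, over Minimizer's continuations, of the expectation of $\Phi_i$ when $\sigma$ continues from that history.

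**Lemma 1.** *For every next action $b$ of Minimizer, $x_t\le\mathbb E[x_{t+1}\mid\text{history},b]$. Under every $\tau$, the guarantee converges almost surely to a limit $x_\infty\le\Phi$.*

*Proof.* Minimizer can play $b$ and then respond almost optimally in coordinate $i$. This gives the inequality. Each coordinate is therefore a bounded submartingale and converges. Moreover, $x_t\le\mathbb E^{\sigma,\tau}[\Phi\mid\text{history}]$, and the right side tends to $\Phi$ by Lévy's theorem. ∎

## III. Previous Approaches

Value iteration for several objectives updates one convex set per state [5], [6]. These sets can acquire more and more vertices. The natural remedy is to round them to a grid, but rounding fails even in Markov chains.

**Example 1.** State $s$ moves to a first target with probability $\gamma$, and otherwise to $s'$. State $s'$ moves to a second target with probability $\gamma$, and otherwise to $s$. The targets are absorbing. The optimal vectors at $s$ and $s'$ are $(1,1-\gamma)/(2-\gamma)$ and $(1-\gamma,1)/(2-\gamma)$.

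Take a grid whose mesh exceeds $\gamma$. Iterating from below and rounding down stays at $(0,0)$. Iterating from above and rounding up stays at $(1,1)$. △

Rounding thus creates spurious fixpoints outside end components, where the deflation of [1], [6] does not apply. Refining the grid below $\gamma$ takes exponential space in the length of $\gamma$. We need an error bound that does not accumulate over the rounds of the game.

## IV. Structure: Changing the Promise Rarely

We first describe the ideas informally.

*What does Maximizer keep track of? A promise.* This is the vector she still has to deliver. She may redistribute it over random outcomes, provided that its mean is preserved.

*How do we make changes rare? By a fee.* We charge a small amount for each change of the promise. The task is to show that this barely affects what she can achieve.

*Why is the fee harmless? Shadow promises.* We introduce the fee one state at a time. Maximizer imitates a strategy that pays nothing at that state, using a nearby shadow promise. Wherever the fee would hurt most, the shadow ignores small movements of the original.

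### A. Plans

A *split* of $p\in\mathbb R^d$ is a finitely supported random vector with mean $p$.

**Definition 1.** A *move* at state $s$ with promise $p$ consists of a finite lottery $\omega$, an action $a(\omega)$, and new promises $P(\omega,b,s')$. For every $b$, the vector $P(\omega,b,s')$ must be a split of $p$ when $s'$ is drawn from $\delta(s,a(\omega),b)$. A *plan* assigns a move to every history of triples $(\omega,b,s')$. Minimizer knows this history when choosing $b$, but not the current $\omega$.

The promises $p_t$ form a martingale under every strategy of Minimizer. They will be bounded, so they converge to some $p_\infty$. The *shortfall* is $\ell(p_\infty,\Phi)$, where

$$\ell(p,\Phi)=\max_i\,(p_i-\Phi_i)^+ .$$

A plan that starts with promise $z$ and has expected shortfall at most $\varepsilon$ ensures $\mathbb E[\Phi]\ge z-\varepsilon$.

**Theorem 1.** *For every $d$ there is a constant $C$ with the following property. Let $G$ have $n$ states and a prefix-independent Borel objective with values in $[0,1]^d$. Let $0<\varepsilon\le1/2$ and $0<c\le(\varepsilon/n)^C$. If $z$ is achievable from $s$, there is a plan from $(s,z)$, with promises in $[-1,2]^d$, such that against every strategy of Minimizer*

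$$\mathbb E\big[\ell(p_\infty,\Phi)+c\cdot\#\{t:p_{t+1}\ne p_t\}\big]\le\varepsilon .$$

### B. Which Promises Can Shadow Each Other?

The next lemma contains all the analysis and does not mention games. It supplies a potential $K(p,q)$ that links a promise $p$ to its shadow $q$. In its statement, $Q$ may depend on $P$ and on an additional independent finite lottery.

**Lemma 2.** *There is a constant $C'$ with the following property. Let $D\subseteq[-1,2]^d$ be a closed cube and $h:D\to[0,2]$ convex. Let $g:\mathbb R^d\to\mathbb R$ be convex and $\Lambda$-Lipschitz, with $\Lambda\ge1$. Let $0<\eta\le1/2$ and $0<c\le(\eta/\Lambda)^{C'}$. Then there is $K:D\times\mathbb R^d\to[-\infty,\eta]$ such that:*

*(K1) If $K(p,q)$ is finite, then $|p-q|\le\eta$. For every $p$ there is a $q$ with $K(p,q)\ge-\eta$.*

*(K2) If $K(p,q)$ is finite, then for every split $P$ of $p$ in $D$ there is a split $Q$ of $q$ with $\mathbb E K(P,Q)\ge K(p,q)$ and with $Q=q$ whenever $P=p$.*

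*(K3) If $g(q)+K(p,q)-h(p)$ is within $2c$ of its supremum, then for every split $P$ of $p$ in $D$ there is a split $Q$ of $q$ with*

$$\mathbb E K(P,Q)\ge K(p,q)+c\Pr[Q\ne q].$$

By (K2), the shadow never has to change more often than the original. By (K3), near the supremum the potential pays for all its changes. The proof is in Appendices A and B.

### C. One State at a Time

*Proof of Theorem 1.* For $0\le k\le n$, let $D_k=[-1+k/n,\;2-k/n]^d$. A *$k$-plan* is a plan with promises in $D_k$. Its *cost* is the shortfall plus $c$ for every change of promise made in a round that starts in a state $s>k$. Let $V_k(s,p)$ be the infimum, over $k$-plans, of the worst-case expected cost. Keeping the promise constant shows that $0\le V_k\le2$. We must bound $V_0(s,z)$.

*No fees.* Let $\sigma$ achieve $z$, with guarantees $x_t$. Play $\sigma$, put $p_0=z$, and set

$$p_{t+1,i}=p_{t,i}\,\frac{x_{t+1,i}}{\mathbb E[x_{t+1,i}\mid\text{history},b]},$$

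reading $0/0$ as $0$. By Lemma 1 and induction, this is a plan with $0\le p_t\le x_t$. Hence $p_\infty\le\Phi$ almost surely, and $V_n(s,z)=0$.

*Convexity.* Let $P$ be a split of $p$ in $D_k$. Maximizer can draw $P$ as part of her first lottery and then follow a plan for the outcome. This adds at most one fee, and none if $s\le k$. So

$$V_k(s,p)\le\mathbb E V_k(s,P)+c\cdot\mathbf 1[s>k]. \tag{1}$$

Fix $k\ge1$ and write $f=V_{k-1}$ and $h=V_k$. By (1), $h(k,\cdot)$ is convex, and the convex envelope $g_s$ of $f(s,\cdot)$ satisfies

$$g_s\le f(s,\cdot)\le g_s+c. \tag{2}$$

Let $D'$ be the $1/(2n)$-neighbourhood of $D_k$. Since $0\le g_s\le2$ on $D_{k-1}$, its subgradients on $D'$ have norm at most $\Lambda=4n$. We replace $g_s$ by a convex $\Lambda$-Lipschitz extension of its restriction to $D'$. Then (2) still holds on $D'$.

Apply Lemma 2 to $D_k$, $h(k,\cdot)$ and $g_k$, with $\eta=\varepsilon/(30n^2)$. This is possible if $C$ is large enough. By (K1), $K(p,q)$ is finite only for $q\in D'$. Define

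$$\Theta(s,p,q)=f(s,q)+K(p,q)-h(s,p),\qquad \Delta=\sup\Theta .$$

We claim that $\Delta\le2\eta$.

*The shadow plan.* Let $0<\xi<c$. Choose $(s,p,q)$ with $\Theta(s,p,q)\ge\Delta-\xi$, and a $\xi$-optimal $k$-plan $\pi$ from $(s,p)$. We build a $(k-1)$-plan $\pi'$ from $(s,q)$. It plays the actions of $\pi$ and tracks the promises $p_t$ of $\pi$, but makes its own promises $q_t$.

Let $T$ be the first time at which $\Theta(s_T,p_T,q_T)<\Delta-c$. Before time $T$, for each action $b$, we obtain $q_{t+1}$ from the split $p_{t+1}$ as follows.

- If $s_t\ne k$, we use (K2).
- If $s_t=k$, we use (K3). It applies because, by (2), $g_k+K-h(k,\cdot)$ is at most $\Delta$ everywhere and at least $\Delta-2c$ at $(p_t,q_t)$.

At time $T$, the plan $\pi'$ switches to a $\xi$-optimal $(k-1)$-plan from $(s_T,q_T)$.

*Comparing the costs.* Choose $\tau'$ such that $\pi'$ has expected cost at least $f(s,q)-\xi$. Let $N$ count the changes of $p_t$ before $T$ in states greater than $k$. Let $N'$ count the changes of $q_t$ before $T$ in state $k$. By (K2), $\pi'$ pays at most $N+N'$ fees before $T$. Thus

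$$f(s,q)-2\xi\le\mathbb E\big[cN+cN'+\mathbf 1_{T<\infty}f(s_T,q_T)+\mathbf 1_{T=\infty}\ell(q_\infty,\Phi)\big]. \tag{3}$$

Against $\pi$, Minimizer can simulate the additional lotteries, follow $\tau'$ until $T$, and then respond $\xi$-optimally to the rest of $\pi$. Thus

$$h(s,p)+2\xi\ge\mathbb E\big[cN+\mathbf 1_{T<\infty}h(s_T,p_T)+\mathbf 1_{T=\infty}\ell(p_\infty,\Phi)\big]. \tag{4}$$

Both inequalities use prefix independence.

Up to time $T$, the potential $K(p_t,q_t)$ minus the fees paid in state $k$ is a submartingale. Since $K\le\eta$, Fatou's lemma gives

$$K(p,q)+c\,\mathbb E N'\le\mathbb E\big[\mathbf 1_{T<\infty}K(p_T,q_T)+\mathbf 1_{T=\infty}\,\eta\big]. \tag{5}$$

If $T=\infty$, then $|p_\infty-q_\infty|\le\eta$, so the two shortfalls differ by at most $\eta$. Adding (3) and (5) and subtracting (4), we get

$$\Delta-5\xi\le\mathbb E\big[\mathbf 1_{T<\infty}\Theta(s_T,p_T,q_T)+\mathbf 1_{T=\infty}\,2\eta\big]\le\max(\Delta-c,\,2\eta).$$

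Letting $\xi\to0$ proves the claim.

*Summing up.* For any $s$ and $p\in D_k$, choose $q$ with $K(p,q)\ge-\eta$. By (2) and the claim,

$$f(s,p)\le f(s,q)+\Lambda\eta+c\le h(s,p)+(\Lambda+3)\eta+c .$$

Summing over $k$ gives $V_0(s,z)\le7n^2\eta+nc<\varepsilon$. ∎

## V. Algorithm: Reducing to One Objective

Theorem 1 makes rounding safe, because a rounding error arises only when the promise changes. One obstacle remains. A move specifies a promise for every outcome, so even on a grid there are exponentially many moves.

We therefore let Maximizer choose her new promise freely after seeing the outcome. Minimizer enforces the martingale condition by quoting a price in advance.

### A. The Trading Game

For an integer $M\ge1$, let $Z$ be the grid of mesh $1/M$ in $[-1,2]^d$. A *price* is a probability vector in $\mathbb R^d$ whose entries are multiples of $1/M$.

**Definition 2.** A round of the *trading game* $G_M$ starts in $(s,z)\in S\times Z$ and has three steps.

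1. Maximizer picks an action $a$. Simultaneously, Minimizer picks an action $b$ and a price $u$. If he has only one action in $s$, he announces the price first.
2. The state $s'$ is drawn from $\delta(s,a,b)$, and Maximizer picks $z'\in Z$.
3. If $z'\ne z$, the round is a *trade*, with *charge* $u\cdot(z-z')+(3d+1)/M$. A trade ends the game with probability $M^{-2}$, and the loss is then $M^2$ times the charge. If the game does not end, it continues from $(s',z')$.

Almost surely there are finitely many trades. If the game never ends, the loss is $\ell(z_\infty,\Phi)$, with $\Phi$ evaluated on the underlying play of $G$. Let $\mathrm{val}_M(s,z)$ be the infimum, over Maximizer's strategies, of her worst-case expected loss.

For fixed $d$, the game $G_M$ can be built in time polynomial in the size of $G$ and in $M$. It is turn-based if $G$ is.

**Theorem 2.** *For every $d$ there is a constant $C''$ such that the following holds for every game with $n$ states, every prefix-independent Borel objective with values in $[0,1]^d$, and every $z\in Z\cap[0,1]^d$.*

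*(a) If $z$ is achievable from $s$, $0<\varepsilon\le1/2$ and $M\ge(n/\varepsilon)^{C''}$, then $\mathrm{val}_M(s,z)\le\varepsilon$.*

*(b) A strategy in $G_M$ from $(s,z)$ with worst-case expected loss at most $\lambda\in[0,1]$ yields a strategy in $G$ that achieves $(z-\lambda-6/M)^+$ from $s$.*

*Proof.* (a) Take the plan of Theorem 1 for $c=(3d+2)/M$. Maximizer plays its actions and announces $z_t$, the promise $p_t$ rounded down to the grid.

Given the history, $b$ and $u$, the quantity $u\cdot(p_t-p_{t+1})$ has mean zero. Rounding alters it by at most $1/M$, and only if $p_{t+1}\ne p_t$. So the expected charge of a round is at most $c$ times the probability that $p_t$ changes.

The plays that end contribute exactly the expected sum of all charges to the expected loss. On the other plays, $\ell(z_\infty,\Phi)\le\ell(p_\infty,\Phi)$. Theorem 1 now bounds the total by $\varepsilon$.

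(b) Fix the strategy, a history of $G_M$ at the start of a round, and an action $b$. For a price $u$, let $m(u)$ be the expected decrease of the promise in this round, and $\nu(u)$ the probability of a trade. Every coordinate of $m(u)$ is at most $3\nu(u)$ in absolute value.

Every probability vector $w$ has a price $u$ within $\ell_1$-distance $d/M$. For this price, $(w-u)\cdot m(u)\le3d\,\nu(u)/M$. By the minimax theorem, there is a distribution $\mu_b$ on prices with

$$\mathbb E_{u\sim\mu_b}\big[m_i(u)\big]\le\mathbb E_{u\sim\mu_b}\big[u\cdot m(u)+3d\,\nu(u)/M\big]\quad\text{for all }i. \tag{6}$$

In $G$, Maximizer privately simulates $G_M$. Once she knows $b$, she draws the price from $\mu_b$. If the simulation ends, she plays arbitrarily. Together with any strategy of Minimizer in $G$, these prices define a legal strategy of Minimizer in $G_M$.

Let $N\le M^2$ be the expected number of trades, $R$ the expected sum of charges, and $z^*$ the last promise chosen. Summing (6) over all rounds gives

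$$z_i-\mathbb E z_i^*\le R-N/M .$$

The left side is at least $-2$, and $R\le\lambda\le1$. Hence $N\le3M$, so the simulation ends with probability at most $3/M$.

If it ends, then $\Phi_i\ge0\ge z_i^*-2$. Otherwise $\Phi_i\ge z_i^*-\ell(z^*,\Phi)$. Therefore

$$\mathbb E\Phi_i\ge z_i-R-\mathbb E\big[\mathbf 1_{\text{no end}}\,\ell(z^*,\Phi)\big]-6/M\ge z_i-\lambda-6/M .\qquad∎$$

### B. Standard Objectives

So far, no argument depends on the type of objective. The next lemma, proved in Appendix C, converts the loss of $G_M$ into a standard one.

**Lemma 3.** *Fix $d$. In each of the following cases, one can construct a game whose values, after an affine rescaling by a factor $O(M^2)$, are within $\varepsilon$ of $\mathrm{val}_M$. The construction takes time polynomial in the size of $G$, $M$ and $1/\varepsilon$.*

*(a) If all $\Phi_i$ are parity objectives with a fixed number of priorities, it is a concurrent game with one parity objective.*

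*(b) If $G$ is turn-based and all $\Phi_i$ are mean payoffs, it is a turn-based game with one mean-payoff objective.*

To solve these games we use a recent result, on which only the running time in Theorem 3 depends.

**Fact** ([7, Theorems 1.1 and 6.1]). *For a concurrent game with rational data and one parity or mean-payoff objective, all values can be approximated within $2^{-a}$ in deterministic time polynomial in $a$ and the size of the game.*

### C. Correctness and Termination

**Algorithm 1.** The input is $G$, $\Phi$, a state $s$ and $0<\varepsilon\le1$.

1. Set $\varepsilon'=\varepsilon/6$ and $M=\lceil\max((n/\varepsilon')^{C''},\,6/\varepsilon')\rceil$.
2. For all $z\in Z\cap[0,1]^d$, compute $v(z)$ within $\varepsilon'$ of $\mathrm{val}_M(s,z)$.
3. Return $L=\{(z-5\varepsilon')^+ : v(z)\le2\varepsilon'\}$.

**Theorem 3.** *Algorithm 1 returns an $\varepsilon$-approximation of the frontier. For fixed $d$, it runs in deterministic time polynomial in the input size and $1/\varepsilon$ on*

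*(a) concurrent games with parity objectives that have a fixed number of priorities, and*

*(b) turn-based games with mean-payoff objectives and rewards in $[0,1]$.*

*Proof.* If $v(z)\le2\varepsilon'$, some strategy has loss at most $4\varepsilon'$. By Theorem 2(b), $(z-5\varepsilon')^+$ is achievable.

Conversely, let $x$ be achievable, and let $z$ be $x$ rounded down to the grid. Then $z$ is achievable, so $v(z)\le2\varepsilon'$ by Theorem 2(a). Also $x\le(z-5\varepsilon')^++\varepsilon$.

The running time follows from Lemma 3 and the Fact. ∎

## VI. Discussion

### A. Two Necessary Restrictions

In a non-stochastic turn-based game with $\omega$-regular objectives, either Maximizer achieves $(1,\dots,1)$, or Minimizer forces $\sum_i\Phi_i\le d-1$ on every play. Precision $1/(2d)$ distinguishes these cases.

Deciding between them is PSPACE-hard for an unbounded number of reachability objectives [20]. It is coNP-hard for two parity objectives with unboundedly many priorities [21]. So neither parameter can be left unbounded in Theorem 3, unless P = NP.

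### B. Relationship to [1]

Theorem 3 gives guaranteed bounds for both extensions proposed in [1], including their combination in multiple parity objectives. It does so by a reduction and does not extend deflation itself. In case (b), the final game is a single-objective mean-payoff game of the kind studied there. Any anytime algorithm for that game can perform Step 2.

### C. Memory

In case (a), if $G$ is turn-based, so is the final parity game. It therefore has memoryless optimal strategies [22]. The translations in Appendix C and Theorem 2(b) need only remember a state of that game. Hence every achievable vector can be achieved up to $\varepsilon$ with polynomially many memory states and randomized updates.

### D. Limits

Theorems 1 and 2 also cover concurrent games with mean payoffs. We do not show that their trading games can be solved in polynomial time. Unbounded total rewards and multiplicative error are not covered. The exponents are large, so Algorithm 1 is not intended as a practical procedure.

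## VII. Conclusion

For a fixed number of bounded prefix-independent Borel objectives, approximating the Pareto frontier of a concurrent stochastic game reduces in polynomial time to one single-objective game. The reason is that promises rarely need to change, and the proof of this uses nothing about the game beyond its number of states. Natural next steps are to find the best exponent in Theorem 1 and to solve trading games for concurrent mean payoffs efficiently.

## Appendix A. Flat Scales of Convex Functions

For a differentiable convex function $e$, write

$$e_q(y)=e(q+y)-e(q)-\nabla e(q)\cdot y .$$

A *flat scale* of a function $\varphi$ is a pair $(t,B)$, with $t>0$ and $B$ symmetric positive definite, such that

$$\big|\varphi(Bx)/t-|x|^2/2\big|\le1/100\qquad\text{for }|x|\le2 .$$

For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order.

**Lemma 4.** *Let $\theta>0$ be small enough in terms of $d$, and let $e:\mathbb R^d\to\mathbb R$ be convex with $(1/\theta)$-Lipschitz gradient. Let $X\subseteq\{|q|\le1/\theta\}$ be a Borel set of volume at least $\theta^{3d}$, with $e_q\ge\theta|\cdot|^2$ for all $q\in X$. Then for every integer $m\ge\log(1/\theta)$ there are $q\in X$ and flat scales $(t_1,B_1),\dots,(t_m,B_m)$ of $e_q$ with*

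$$t_{j+1}\le t_j/10,\qquad \|B_j\|\le\theta,\qquad t_j\|B_j^{-1}\|\le\theta,\qquad t_m\ge2^{-O(m)} .$$

*Proof.* We zoom in on a random point, adapting the shape of the window to the average Hessian. A constant $\alpha\in(0,1/4)$ will be fixed in Step 3. Put $\tilde e=e+\alpha\theta|\cdot|^2$. Its Hessian lies between $2\alpha\theta I$ and $(2/\theta)I$ almost everywhere.

*Step 1: The process.* Let $N\ge m$, and let $\zeta_1,\dots,\zeta_{N+1}$ be independent standard Gaussian vectors. Start with $\mu_0=0$ and $\Sigma_0=\theta^{-2}I$. Let $H_j$ be the mean of $\nabla^2\tilde e$ under the Gaussian law $\mathcal N(\mu_j,\Sigma_j)$. For $j<N$, set

$$\Sigma_{j+1}=\tau_{j+1}H_j^{-1},\qquad \mu_{j+1}=\mu_j+(\Sigma_j-\Sigma_{j+1})^{1/2}\zeta_{j+1},$$

where $\tau_{j+1}$ is the largest number for which $\Sigma_{j+1}\preceq\alpha^2\Sigma_j$. Finally, put $q=\mu_N+\Sigma_N^{1/2}\zeta_{N+1}$.

By backward induction, the law of $q$ given the first $j$ steps is $\mathcal N(\mu_j,\Sigma_j)$. Hence $H_j$ is a martingale, and $\nu=\Pr[q\in X]\ge\theta^{5d}$. The matrix

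$$Y_j=H_{j-1}^{-1/2}H_jH_{j-1}^{-1/2}$$

has conditional mean $I$. Call step $j$ *unstable* if $\|Y_j-I\|>\alpha$. Let $\pi_j$ be the probability that step $j+1$ is unstable, given the first $j$ steps.

*Step 2: Many indices are good.* Put $Z_j=(1+\operatorname{tr}Y_j/d)/2$. Each of the products

$$\prod_{j=1}^N Z_j,\qquad \prod_{j=0}^{N-1}\frac{2^{-\mathbf 1[j+1\text{ unstable}]}}{1-\pi_j/2},\qquad \prod_{j=1}^{N+1}\frac{\exp|\zeta_j|}{\mathbb E\exp|\zeta_j|}$$

has mean 1. By Markov's inequality, there is an outcome with $q\in X$ in which all three are at most $4/\nu$. Fix this outcome.

By the inequality of arithmetic and geometric means, $Z_j/(\det Y_j)^{1/(2d)}\ge1$, with equality only at $Y_j=I$. This ratio tends to infinity when $Y_j$ becomes singular or unbounded. So at unstable steps it is bounded below by a number greater than 1 that depends only on $d$ and $\alpha$. Moreover, for every $j$,

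$$\prod_{i\le j}\det Y_i=\det H_j/\det H_0\ge(\alpha\theta^2)^d. \tag{7}$$

The first product therefore shows that only $O_\alpha(\log(1/\theta))$ steps are unstable. The second then gives the same bound on the number of $j$ with $\pi_j>\alpha$.

Since $\Sigma_{j+1}\preceq\Sigma_j/4$, the vectors $v_j=\Sigma_j^{-1/2}(q-\mu_j)$ satisfy $|v_j|\le\sum_{i>j}2^{j+1-i}|\zeta_i|$. By the third product, $\sum_j|v_j|\le RN/2$ for a constant $R$ that does not depend on $\alpha$.

Call $j\in\{1,\dots,N-1\}$ *good* if step $j$ is stable, $\pi_j\le\alpha$ and $|v_j|\le R$. At least $N/2-O_\alpha(\log(1/\theta))$ indices are good.

*Step 3: Good indices give flat scales.* Let $j$ be good, and put $B=\Sigma_j^{1/2}=\sqrt{\tau_j}\,H_{j-1}^{-1/2}$. Define

$$f(x)=\tilde e(\mu_j+Bx)/\tau_j,\qquad \Gamma=B^{-1}\Sigma_{j+1}B^{-1}\preceq\alpha^2I .$$

Let $f_s$ be the convolution of $f$ with $\mathcal N(0,s\Gamma)$. For every $s\in[0,1]$, the mean of $\nabla^2f_s$ under $\mathcal N(0,I-s\Gamma)$ is $Y_j$.

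Under $\mathcal N(0,I-\Gamma)$, the matrix $\nabla^2f_1$ has the conditional law of $H_{j-1}^{-1/2}H_{j+1}H_{j-1}^{-1/2}$. It is thus within $3\alpha$ of $I$ with probability at least $1-\alpha$. It is positive semidefinite with mean $Y_j$, so the remaining event contributes $O(\alpha)$ to its expected trace. Hence the mean of $\|\nabla^2f_1-I\|$ is $O(\alpha)$.

On the ball of radius $R+5$, the densities of $\mathcal N(0,I-s\Gamma)$ are bounded below by a positive constant. Applying Poincaré's inequality twice gives an affine function $l$ such that $f_1-l-|x|^2/2$ has $L^1$-norm $O(\alpha)$ on that ball. The difference

$$f_1-f=\tfrac12\int_0^1\operatorname{tr}(\Gamma\,\nabla^2f_s)\,ds$$

has $L^1$-norm $O(\alpha^2)$ there. So the convex function $f-l$ is $O(\alpha)$-close to $|x|^2/2$ in $L^1$.

A convex function with bounded $L^1$-norm on a ball has a bounded Lipschitz constant on any smaller concentric ball. Therefore $f-l-|x|^2/2$ is uniformly small on the ball of radius $R+3$. By convexity and comparison of difference quotients, its gradient is small on the ball of radius $R+2$. Both bounds depend only on $d$ and $\alpha$, and tend to zero with $\alpha$.

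We expand $f$ at $v_j$, and fix $\alpha\le1/600$ so small that

$$\big|\tilde e_q(Bx)/\tau_j-|x|^2/2\big|\le1/200\qquad\text{for }|x|\le2 .$$

Since $q\in X$, we have $0\le\tilde e_q-e_q\le\alpha\tilde e_q$. So $(\tau_j,B)$ is a flat scale of $e_q$.

*Step 4: Sizes.* We have $\|B\|\le2^{-j}/\theta$ and $\tau_j\|B^{-1}\|=\|H_{j-1}B\|\le2^{1-j}/\theta^2$. Both are at most $\theta$ after the first $O(\log(1/\theta))$ indices. For a suitable $N=O(m)$, at least $m$ good indices remain.

Let $j<j'$ be good. The image of the unit ball under $\Sigma_{j'}^{1/2}$ lies in the image of the ball of radius $1/4$ under $\Sigma_j^{1/2}$. Flatness gives $0.49\,\tau_{j'}\le(1/32+1/100)\tau_j$, so $\tau_{j'}\le\tau_j/10$.

Finally, $\tau_1\ge\alpha^3$ and

$$\tau_{j+1}/\tau_j=\alpha^2\lambda_{\min}(Y_j)\ge\alpha^2\det Y_j/(2dZ_j)^{d-1}.$$

Since $Z_j\ge1/2$, every partial product of the $Z_j$ is at most $2^N\cdot4/\nu$. Together with (7), this gives $\tau_j\ge2^{-O(N)}$ for all $j$. ∎

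## Appendix B. Proof of Lemma 2

Put $\theta=\eta/(C_1\Lambda)$ for a sufficiently large constant $C_1$.

### A. Choosing a Base Point

Let

$$e(q)=\inf_{p\in D}\Big(h(p)+\frac{|p-q|^2}{2\theta}\Big)$$

be the Moreau envelope of $h$. It is convex with $(1/\theta)$-Lipschitz gradient, and minimizing sequences converge to $q-\theta\nabla e(q)\in D$.

The function $F=e-g-\theta|\cdot|^2$ grows quadratically. Let $X$ be the set of points that minimize $F(q)-\xi\cdot q$ for some $|\xi|\le\theta$. At such a point, the function $y\mapsto g(y)+\theta|y|^2+\xi\cdot y$ touches $e$ from below, up to an additive constant. Hence

$$e_q\ge\theta|\cdot|^2,\qquad |\nabla e(q)|\le\Lambda+2\theta|q|+\theta .$$

Since $q-\theta\nabla e(q)\in D$, it follows that $|q|=O(1)$ and $|\nabla e(q)|=O(\Lambda)$. The set $X$ is closed, hence compact.

Next, let $q,q'$ be minimizers for $\xi,\xi'$. Since $F-|\cdot|^2/(2\theta)$ is concave, every $y$ satisfies

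$$F(q)+\xi\cdot(q'-q)+\xi'\cdot(y-q')\le F(y)\le F(q)+\xi\cdot(y-q)+\frac{|y-q|^2}{2\theta}.$$

Taking $y=q+\theta(\xi'-\xi)$ gives $|\xi'-\xi|\le2|q'-q|/\theta$. So a $(2/\theta)$-Lipschitz map sends $X$ onto a ball of radius $\theta$. Thus $X$ has volume at least $\theta^{3d}$, and Lemma 4 applies.

### B. A Separately Convex Function

We construct a function that is convex in $p$ and in $u$ separately, is close to $p\cdot u$, and does not depend on $p$ near the origin.

Fix a smooth map $T:\mathbb R^d\to\mathbb R^d$ that is the identity for $|x|\le1$ and zero for $|x|\ge2$. Fix a smooth convex Lipschitz function $U\ge0$ that vanishes for $|x|\le1/2$, is at least 1 for $|x|\ge1$, and has positive definite Hessian for $1\le|x|\le2$. A radial function will do. After multiplying $U$ by a large constant,

$$J(x,y)=U(x)+U(y)-T(x)\cdot T(y)$$

is convex in each variable. Let $C_0\ge1$ be a Lipschitz constant of $J$, and put $\beta=1/(80C_0)$.

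Let $m$ be the least integer with $\lambda_0:=(1+\beta)^{-m}\le\theta$. For $1\le j\le m$, put $\lambda_j=\beta(1+\beta)^{j-1}\lambda_0$. Then $\lambda_0+\dots+\lambda_m=1$, and $\lambda_m=\beta/(1+\beta)$ is a constant.

Lemma 4 gives a point $q_0\in X$, with associated vector $\xi$, and flat scales $(t_j,B_j)$ of $\varphi=e_{q_0}$. Here $t_m\ge\theta^{O(1)}$. Write

$$x_j=B_j^{-1}p,\qquad y_j=B_ju/t_j,\qquad r_j=\max(|x_j|,|y_j|),$$

so that $p\cdot u=t_j\,x_j\cdot y_j$. Define

$$\Psi_0(p,u)=\sum_{j=1}^m\lambda_j\big(p\cdot u+t_jJ(x_j,y_j)\big).$$

The $j$-th term vanishes if $r_j\le1/2$. Let $\varphi^*$ be the convex conjugate of $\varphi$, and put $\rho=\varphi(p)+\varphi^*(u)$. Both summands of $\rho$ are nonnegative, and $p\cdot u\le\rho$. We claim that

$$\Psi_0(p,u)\le(1-\lambda_0/2)\,\rho. \tag{8}$$

First, flatness passes to the conjugate. For $|y|\le1$, the concave function $x\mapsto x\cdot y-\varphi(B_jx)/t_j$ is larger at $x=y$ than anywhere on $|x|=2$. Its maximum therefore lies in $|x|\le2$. Consequently,

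$$\big|\varphi^*(u)/t_j-|y_j|^2/2\big|\le1/100\qquad\text{for }|y_j|\le1 .$$

By convexity along rays, $|x_j|\ge1/2$ implies $\varphi(p)\ge t_j|x_j|/5$. The same holds for $y_j$ and $\varphi^*$. So $r_j\ge1/2$ implies $t_jr_j\le5\rho$.

If $|x_{j+1}|=1$, then $\varphi(p)\le0.51\,t_{j+1}<t_j/10$, and hence $|x_j|<1/2$. By homogeneity, $|x_j|\le|x_{j+1}|/2$ for all $p$. Likewise, $|y_j|\le|y_{j+1}|/2$ for all $u$. Now

$$t_j|y_j|=\max_{p:\,|x_j|\le1}p\cdot u,\qquad t_j|x_j|=\max_{u:\,|y_j|\le1}p\cdot u .$$

It follows that $t_{j+1}r_{j+1}\le t_jr_j/2$.

To prove (8), let $j$ be the first index with $r_j>1/2$. If there is none, then $\Psi_0=0$. For $i\ge j$,

$$p\cdot u+t_iJ(x_i,y_i)\le\rho+2C_0t_ir_i\le(1+10C_02^{j-i})\rho .$$

Put $W=\lambda_0+\dots+\lambda_{j-1}$. Then $\sum_{i\ge j}\lambda_i=1-W$ and $\sum_{i\ge j}\lambda_i2^{j-i}\le4\beta W$. Hence

$$\Psi_0\le(1-W+40C_0\beta W)\rho=(1-W/2)\rho,$$

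which proves (8).

We add a little curvature. Put $\kappa=\theta\lambda_0/4$ and

$$\Psi(p,u)=\Psi_0(p,u)+\kappa\big(\sqrt{1+|u|^2}-1\big).$$

Since $\varphi(p)\ge\theta|p|^2$ and $\varphi^*(u)\ge\theta|u|^2/2$, we obtain

$$\Psi(p,u)+\kappa|p|^2\le(1-\lambda_0/4)\big(\varphi(p)+\varphi^*(u)\big). \tag{9}$$

### C. The Potential, (K1) and (K2)

Let $\Psi^*(p,q)=\sup_u(q\cdot u-\Psi(p,u))$. Put $u_0=\nabla e(q_0)$ and $p_0=q_0-\theta u_0\in D$. With $\hat p=p-p_0$ and $\hat q=q-q_0$, define

$$K(p,q)=\theta|q|^2+\xi\cdot q+u_0\cdot(\hat p-\hat q)+\kappa|\hat p|^2-\Psi^*(\hat p,\hat q).$$

*(K1).* By the size bounds of Lemma 4, $\Psi(p,u)-(1-\lambda_0)\,p\cdot u$ is $O(\theta)$-Lipschitz. It vanishes at the origin. If $K(p,q)$ is finite, it follows that $|\hat q-(1-\lambda_0)\hat p|=O(\theta)$. Since $|\hat p|=O(1)$, we get $|\hat q-\hat p|=O(\theta)$ and $|q-p|=O(\Lambda\theta)$. The first four terms of $K$ are then $O(\Lambda\theta)$ in absolute value.

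Also $-\Psi^*(\hat p,\hat q)\le\Psi(\hat p,0)$, with equality for $\hat q=\nabla_u\Psi(\hat p,0)$, and $|\Psi(\hat p,0)|=O(\theta)$. This proves (K1) for large $C_1$.

*(K2).* Set $Q=q$ on the event $P=p$. If the complement has positive probability, condition on it; there $P$ still has mean $p$. Convexity in the first variable gives $\mathbb E\Psi(\hat P,\cdot)\ge\Psi(\hat p,\cdot)$. We take conjugates. By [23, Theorem 16.4], the conjugate of a finite sum of finite convex functions is the infimal convolution of their conjugates, and the infimum is attained. So some split $Q$ of $q$ satisfies

$$\mathbb E\Psi^*(\hat P,\hat Q)\le\Psi^*(\hat p,\hat q). \tag{10}$$

All other terms of $K$ are convex, which proves (K2).

### D. Proof of (K3)

Let $C_2\ge1$ be a sufficiently large constant. Put

$$\gamma=\kappa t_m^2/16,\qquad \varrho=\gamma\kappa/(6C_2^2).$$

Both numbers are at least $\theta^{O(1)}$. We choose $C'$ so that $c\le\gamma\varrho/2$.

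*Locating the near-maximizers.* We have $h(p)\ge e(q_0+\hat p)-\theta|u_0|^2/2$, with equality in the limit along some sequence $p\to p_0$. Also, $g(q)+\theta|q|^2+\xi\cdot q-e(q)$ is largest at $q_0$. So for a suitable number $K_0$,

$$g(q)+K(p,q)-h(p)\le K_0+\varphi(\hat q)-\Psi^*(\hat p,\hat q)+\kappa|\hat p|^2-\varphi(\hat p), \tag{11}$$

with equality in the limit for $q=q_0$ along that sequence.

From now on we use only the shifted coordinates and drop the hats. Write $\|p\|=|x_m|$ and $\|u\|_*=|y_m|$. If $\|p\|\le1/2$ and $\|u\|_*\le1$, all terms of $\Psi_0$ with $j<m$ vanish, and

$$\Psi(p,u)=\psi(u):=\lambda_mt_mU(y_m)+\kappa\big(\sqrt{1+|u|^2}-1\big).$$

Suppose also that $\|q\|\le\lambda_m$. The concave function $u\mapsto q\cdot u-\Psi(p,u)$ vanishes at 0 and is nonpositive on $\|u\|_*=1$. Therefore

$$\Psi^*(p,q)=\chi(q):=\max_{\|u\|_*\le1}\big(q\cdot u-\psi(u)\big)\qquad\text{for }\|p\|\le\tfrac12,\ \|q\|\le\lambda_m. \tag{12}$$

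On the ball $\|u\|_*\le1$ we have $|u|\le1$, so $\psi$ is $(\kappa/3)$-strongly convex there. Hence $\chi$ has a $(3/\kappa)$-Lipschitz gradient.

Since $\chi(0)=0$, the supremum of the left side of (11) is at least $K_0$. A pair as in (K3) therefore satisfies

$$\varphi(q)-\Psi^*(p,q)+\kappa|p|^2-\varphi(p)\ge-2c. \tag{13}$$

Let $v=\nabla\varphi(q)$. Then $\varphi(q)-\Psi^*(p,q)\le\Psi(p,v)-\varphi^*(v)$. By (9) and (13),

$$\varphi(p)+\varphi^*(v)\le8c/\lambda_0<t_m/50 .$$

Flatness gives $\|p\|\le1/4$ and $\|v\|_*\le1/4$. In particular, $\varphi(q)\le q\cdot v\le t_m\|q\|/4$.

Testing the conjugate on the sphere $\|u\|_*=1/2$, where $\psi\le\lambda_0t_m$, gives $\Psi^*(p,q)\ge t_m\|q\|/2-\lambda_0t_m$. By (13), $\varphi(q)-\Psi^*(p,q)\ge-2c$. Together,

$$\|q\|\le4\lambda_0+8c/t_m\le\lambda_m/2 .$$

*Constructing the split.* Let $P$ be a split of $p$. The first three terms of $K$ are convex, so it suffices to find a split $Q$ of $q$ with

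$$\mathbb E\Psi^*(P,Q)-\Psi^*(p,q)+c\Pr[Q\ne q]\le\kappa\,\mathbb E|P-p|^2. \tag{14}$$

Let $\pi=\Pr[\|P\|>1/2]$. On this event, $\|P-p\|\ge1/4$ and hence $|P-p|\ge t_m/4$. So the right side of (14) is at least $\gamma\pi$.

If $\pi=0$, take $Q=q$ and use (12). If $\pi\ge\varrho$, then $\gamma\pi\ge c$, and the split in (10) works.

Suppose that $0<\pi<\varrho$. Let $u$ attain the maximum in $\chi(q)$, and put $Q_0=\nabla_u\Psi(P,u)$. If $\|P\|\le1/2$, then $u$ is a global maximizer for $\Psi^*(P,q)$ by (12), so $Q_0=q$. In all cases $|Q_0-q|\le|P-p|+O(\theta)\le C_2$. Hence $|\mathbb EQ_0-q|\le C_2\pi$.

The convex function $\Psi(\cdot,u)$ equals $\psi(u)$ on a ball, so it is at least $\psi(u)$ everywhere. Therefore

$$\Psi^*(P,Q_0)=Q_0\cdot u-\Psi(P,u)\le\chi(q)+u\cdot(Q_0-q).$$

It remains to correct the mean. Using an additional coin, choose an event $E\subseteq\{\|P\|\le1/2\}$ of probability $\pi/(2\varrho)$. This is possible because that number is below $1/2\le1-\pi$. Put

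$$y=\frac{q-\mathbb EQ_0}{\Pr[E]},\qquad Q=Q_0+\mathbf 1_E\,y .$$

Then $Q$ is a split of $q$. Moreover $|y|\le2C_2\varrho$, so $\|y\|\le\lambda_m/2$ and (12) applies on $E$. Since $u=\nabla\chi(q)$, the smoothness of $\chi$ gives

$$\mathbb E\Psi^*(P,Q)-\chi(q)\le\Pr[E]\cdot\frac{3|y|^2}{2\kappa}\le\frac{3C_2^2\varrho\pi}{\kappa}=\frac{\gamma\pi}{2}.$$

Finally, $\Pr[Q\ne q]\le\pi+\pi/(2\varrho)\le\pi/\varrho$. So $c\Pr[Q\ne q]\le\gamma\pi/2$, and (14) follows. ∎

## Appendix C. Proof of Lemma 3

We represent the endings of $G_M$ by sinks. All losses are $O(M^2)$ in absolute value. We normalize them below, which only requires dividing the precision by $O(M^2)$.

### A. Parity

Turn the loss into a payoff $\psi\in[0,1]$ by a decreasing affine map. Call the resulting game $H$, and fix an integer $J$.

In the *bidding game*, before each round, Maximizer may change a bid $y\in\{0,1/J,\dots,1\}$. Minimizer may then accept it, in which case she wins with probability $y$. If he never accepts, she wins exactly when her bid is eventually constant and at most $\psi$. We show that the value of this game lies between $\mathrm{val}(H)-3/J$ and $\mathrm{val}(H)$.

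For the lower bound, Maximizer follows a strategy in $H$ with guarantee $x_t$. She keeps her bid while $x_t-3/J\le y\le x_t$. Otherwise she resets it to $(x_t-1/J)^+$, rounded down. After a reset, another is needed only when $x_t$ has moved by more than $1/J$. By Lemma 1, the bid almost surely stabilizes at a value at most $x_\infty\le\psi$. Optional stopping shows that she wins with probability at least $x_0-3/J$.

For the upper bound, she plays a strategy of the bidding game in $H$, keeping the bids private. Fix a response $\tau$ in $H$, and let $W$ be the event that she wins if no bid is accepted. Let $\tau_t$ follow $\tau$ and accept only in round $t$, doing so exactly when the conditional probability of $W$ exceeds $1/2$. By Lévy's theorem, her winning probability against $\tau_t$ tends to $\mathbb E[\mathbf 1_W\,y_\infty]\le\mathbb E[\psi]$.

Now label each state with three items:

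- its $d$ priorities;
- a flag for a change of bid or promise;
- the set of outcomes $\Phi\in\{0,1\}^d$ that would meet the current bid under the current promise. In a sink, this set is full or empty.

The alphabet has constant size. Up to the null set of plays with infinitely many trades, the winning condition is a fixed $\omega$-regular language over it. The product with a deterministic parity automaton of constant size proves (a).

### B. Mean Payoff

Pad the rounds of $G_M$ to equal length. Label all states of a round that starts in $(s,z)$ with the vector $(z-r(s),0)\in\mathbb R^{d+1}$. Label each sink with its loss in every coordinate. After scaling, we have a turn-based game $H$ with labels $b(x)\in[-1,1]^{d+1}$. Its loss is almost surely

$$\max_i\ \limsup_{t\to\infty}\frac1t\sum_{j<t}b_i(x_j).$$

Let $W$ be a grid in the simplex of $\mathbb R^{d+1}$ that is $\varepsilon$-dense in the $\ell_1$-norm. In the game $H'$, Minimizer holds a weight $w\in W$, which he may replace before each step. A replacement leads, with probability $\delta$, to a sink of loss $-1$. The loss of a step is $w\cdot b(x)$, and Maximizer minimizes the upper limit of its average. After negation, this is an ordinary mean-payoff game.

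Almost surely, the sink is reached or the weight stabilizes. So Maximizer can ignore the weights, and $\mathrm{val}(H')\le\mathrm{val}(H)$.

For the converse, fix a memoryless deterministic optimal strategy $\sigma$ of Maximizer in $H'$ [24]. Consider the MDP that it leaves to Minimizer, with $\delta$ set to zero. Let $g(x,w)$ be his optimal mean loss without replacements. Let $e(x)$ be his value if he may replace weights freely and must eventually stop, receiving $\max_wg(\cdot,w)$.

This stopping problem has a memoryless deterministic optimal strategy that stops almost surely. Its expected duration is at most $T=Np_{\min}^{-N}$, where $N$ is the number of states of the MDP and $p_{\min}$ is the least positive transition probability of $H$. Choose $\delta=\varepsilon/(2T+2)$, which has polynomially many bits. Playing the stopping strategy in $H'$, followed by the best fixed weight, shows that

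$$e\le\mathrm{val}(H')+\varepsilon .$$

Moreover, $e(x)\ge g(x,w)$ for all $w$, and $e(x_t)$ is a supermartingale under $\sigma$ however the weights are chosen. Let $e_\infty$ be its limit.

In $H$, Maximizer plays in blocks of lengths $1,2,3,\dots$. In block $j$ she uses $\sigma(\cdot,w_j)$, where $w_j\in W$ is nearest to a point $v_j$ of the simplex. With $\bar b_j$ the average label in block $j$, she sets

$$v_{j+1}=\mathrm{Proj}(v_j+\alpha\bar b_j),\qquad\alpha=\varepsilon/(d+1),$$

where Proj is the Euclidean projection onto the simplex.

Finite-horizon average values of a finite MDP converge to its mean-payoff values [25, Theorem 9.4.1]. So the conditional mean of $w_j\cdot\bar b_j$ is at most the value of $e$ at the start of the block, plus $o(1)$. The strong law for bounded martingale differences gives, almost surely,

$$\limsup_{k\to\infty}\frac{\sum_{j\le k}j\,w_j\cdot\bar b_j}{\sum_{j\le k}j}\le e_\infty .$$

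Since projection is nonexpansive, every $v$ in the simplex satisfies

$$(v-v_j)\cdot\bar b_j\le\frac{|v-v_j|^2-|v-v_{j+1}|^2}{2\alpha}+\frac\varepsilon2 .$$

Multiply by $j$ and sum over $j\le k$. The first terms on the right add up to at most $k/\alpha=o(k^2)$. Now take $v$ to be each unit vector in turn. A block is negligible compared with the elapsed time, so the loss in $H$ is almost surely at most $e_\infty+2\varepsilon$.

Hence $\mathrm{val}(H)\le\mathrm{val}(H')+3\varepsilon$. Rescaling $\varepsilon$ proves (b). ∎
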